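\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Do}{do}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Sol}{Sol}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{``Would I be calm if I had slept?''\\
Universality and Hardness of Reconstructing\\
Positive ProbLog Programs with One Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An acyclic positive ProbLog program whose distribution has full support can be recovered from this distribution and its dependency graph. We show how far this fails once two propositions may cause each other. Under the least model semantics, the positive programs inducing a given rational, fully observed distribution can form, up to homeomorphism, any non-empty compact semialgebraic set over $\mathbb{Q}$, with counterfactual probabilities as coordinates. This happens even when they all share a graph whose only cycle has length two. Deciding from the exact probability table whether a positive program exists, or whether a given one has an alternative, is $\ER$-complete. For $n$ propositions, and up to a factor polynomial in the input length, both problems can be solved in time $2^{O(n^2 2^n)}$. Under the exponential time hypothesis, there is a constant $c$ such that time $2^{2^n/n^c}$ does not suffice, even if the graph is known.
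\end{abstract}

\section{Introduction}

Stress keeps people awake, and a sleepless night causes stress. Someone who suffers from both may wonder whether sleep would have left them calm. ProbLog \cite{problog} expresses such feedback without any negation, and a program for it answers counterfactual questions of this kind \cite{whatif}. If the program is learned from observations, however, we can at best hope that it has the right distribution \cite{sato}. What does that tell us about its counterfactual answers?

Consider the following two programs.
\begin{align*}
&\PP_1: && 1/2 :: stress && 1/2 :: insomnia && 1/2 :: insomnia \leftarrow stress\\
&\PP_2: && 1/3 :: stress && 5/8 :: insomnia && 2/5 :: stress \leftarrow insomnia
\end{align*}
They induce the same distribution. Suppose that we observe stress and insomnia, and ask whether the stress would be absent had the insomnia been prevented. Program $\PP_1$ assigns this the probability $0$, and $\PP_2$ assigns it $4/9$.

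R\"uckschlo\ss{} and Weitk\"amper \cite{rw} remove such ambiguity by supplying the class dependency graph. They reconstruct an acyclic proper positive program in normal form from its graph and its distribution. Their procedure uses only rational operations, and its cost is singly exponential in the number of parents of a proposition. They leave it open what the classes of programs with a common distribution look like in larger fragments.

In our example, programs containing both rules connect $\PP_1$ with $\PP_2$, and the possible answers fill the interval $[0,4/9]$. One might therefore expect that a single feedback loop merely replaces each answer by an interval that is easy to compute. In this contribution, we show that it does much more. We keep programs positive and proper, observe all propositions, and assume that the distribution has full support and is known exactly.

Theorem~\ref{thm:universal} states that every non-empty compact set $K\subseteq[0,1)^k$ that is semialgebraic over $\mathbb{Q}$ is the set of joint answers to $k$ counterfactual queries, taken over all positive programs with a suitable rational distribution. Each point of $K$ comes from exactly one program. All these programs have the same graph, and deleting one edge makes it acyclic. For the queries that we use, no other non-empty sets occur. Theorem~\ref{thm:hard} states that existence and ambiguity of a program are complete for the existential theory of the reals. Under the exponential time hypothesis, the singly exponential cost in \cite{rw} becomes doubly exponential. Our upper and lower bounds match up to a factor polynomial in the number of propositions in the exponent.

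Later work recovers programs from counterfactual answers \cite{rw-ilp}, gives conditions under which the distribution of an acyclic program determines its causal order \cite{wurm}, and justifies the causal reading of stratified programs, which include ours \cite{rw-rules}. The closest hardness result known to us is due to D\"orfler et al.\ \cite{doerfler}. They show that uniqueness of the parameters of a linear structural causal model, given its covariance matrix, is $\forall\mathbb{R}$-hard. Their reduction relies on correlated error terms, that is, on hidden confounding, and has polynomially many nodes. Ours has Boolean variables, no confounding and logarithmically many nodes, so that the whole distribution is part of the input. Theorem~\ref{thm:universal} is a universality theorem in the tradition of Mn\"ev \cite{mnev}, from which we take the plan of simulating arithmetic by a few primitive constraints.

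\section{Foundations}

We fix an alphabet $\mathfrak{P}$ of $n$ propositions and identify a \textbf{structure} with the set of propositions that are true in it. A \textbf{clause} is an expression $p::h\leftarrow B$ with a \textbf{probability} $0<p<1$, an \textbf{effect} $h\in\mathfrak{P}$ and a set of \textbf{causes} $B\subseteq\mathfrak{P}\setminus\{h\}$. It is the \textbf{fact} of $h$ if $B=\emptyset$. A \textbf{program} is a set of clauses, no two of which agree in both effect and causes. Thus all programs in this paper are positive and proper. We exclude $h\in B$ because such a clause never changes a least model. Giving absent clauses the probability $0$, we regard a program as a point of $[0,1)^{n2^{n-1}}$.

The \textbf{class dependency graph} $\Graph(\PP)$ has an edge from each cause of a clause to its effect. A \textbf{one-loop graph} has two distinguished nodes $a,b$, contains the edges $a\to b$ and $b\to a$, and has no edge into any other node.

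A \textbf{selection} $\omega$ is a subset of the clauses of a program, and $M(\omega)$ denotes its least model. If every clause is selected independently with its probability, the law $\pi$ of $M(\omega)$ is the \textbf{distribution} of the program \cite{problog,sato}. Every selection has positive probability. A distribution has \textbf{full support} if $\pi(S)>0$ for all structures $S$, and it is \textbf{rational} if all these numbers are rational. Its \textbf{class} $\Cl(\pi)$ is the set of all programs over $\mathfrak{P}$ that induce it, whatever their graph. If $\pi$ has full support, then every member of $\Cl(\pi)$ contains a fact for each proposition $h$, since $\{h\}$ must occur as a least model. In particular, it is in the normal form of \cite{rw}.

\begin{remark}
The proof of \cite[Theorem 1]{rw} conditions on all assignments to the parents of a proposition, so we read that theorem as assuming full support. Some such assumption is needed. Extend the clauses $0.5::p$, $0.5::q\leftarrow p$, $0.5::r$ and $0.5::r\leftarrow p$ either by $0.5::r\leftarrow q$ or by $0.5::r\leftarrow p,q$. Both programs have the same graph and, since $q$ implies $p$, the same distribution.
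\end{remark}

As in \cite{whatif,rw}, the actual and the counterfactual world share their selection. Let $\omega^{\neg b}$ result from $\omega$ by deleting the clauses with effect $b$. For a structure $S$ containing two propositions $a\neq b$, the \textbf{necessity query}
\[
Q_S:=\pi(\neg a\mid S,\Do(\neg b)):=\Pr\bigl(a\notin M(\omega^{\neg b})\bigm| M(\omega)=S\bigr)
\]
asks whether $a$ would have failed without $b$. This is Pearl's probability of necessity \cite{pearl} with complete evidence.

\begin{example}
The query in the introduction is $Q_{\{a,b\}}$ for $a=stress$ and $b=insomnia$.
\end{example}

A subset of $\mathbb{R}^k$ is \textbf{semialgebraic over $\mathbb{Q}$} if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. The class $\ER\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to deciding whether such a set is non-empty. We use the following known results.

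\begin{enumerate}
\item[(F1)] Increasing events determined by independent Boolean variables have non-negative covariance \cite{harris}.
\item[(F2)] A closed set that is semialgebraic over $\mathbb{Q}$ is a finite union of sets $\{f_1\ge0,\dots,f_j\ge0\}$, where the polynomials have real algebraic coefficients. This is \cite[Theorem 2.7.2]{bcr} over the real algebraic numbers, together with the Tarski--Seidenberg transfer principle.
\item[(F3)] It is $\ER$-complete to decide whether a system of equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ has a solution with all variables in $[1/2,2]$ \cite{aam}.
\item[(F4)] An existential sentence over the reals with $v$ variables and $m\ge2$ polynomials of degree at most $\delta$, with coefficients of length at most $L$, can be decided in time $(m\delta)^{O(v)}L^{O(1)}$ \cite{renegar}.
\item[(F5)] Under the \textbf{exponential time hypothesis} (ETH), satisfiability of 3-CNF formulas with at most $m$ variables and clauses cannot be decided in time $2^{o(m)}$ \cite{ipz}.
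\item[(F6)] Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations, each of which changes only one fixed coordinate. They can be found in time polynomial in $2^d$ \cite{benes,waksman}.
\end{enumerate}

\section{Results}

We first describe the programs that will make up our classes. A \textbf{loop program} is a program over an alphabet $W\cup\{a,b\}$ in which the only clause with effect $z\in W$ is the fact $1/2::z$. We call the subsets of $W$ \textbf{contexts}. The \textbf{weight} of a clause with probability $p$ is $1/(1-p)$, so absent clauses have weight $1$. For a context $Z$, let $U(Z)$, $V(Z)$, $G(Z)$ and $H(Z)$ be the products, over all $B\subseteq Z$, of the weights of the clauses
\[
a\leftarrow B,\qquad b\leftarrow B,\qquad b\leftarrow a,B\qquad\text{and}\qquad a\leftarrow b,B,
\]
respectively. Throughout, $F$ stands for any of the letters $U,V,G,H$. M\"obius inversion recovers the weights as
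\[
\widehat F(Z):=\prod_{Y\subseteq Z}F(Y)^{(-1)^{|Z\setminus Y|}}.
\]
Hence loop programs correspond bijectively to quadruples of positive functions with $\widehat F\ge1$ everywhere. Such functions are at least $1$ and non-decreasing under inclusion.

Condition on $Z$ being the set of true propositions in $W$. Then $a$ holds and $b$ fails precisely when an applicable clause of the first kind is selected, but none of the second or third kind. The other cases are similar. Omitting the argument $Z$, we obtain
\begin{equation}\label{eq:table}
\pi(\neg a,\neg b\mid Z)=\frac1{UV},\qquad
\pi(a,\neg b\mid Z)=\frac{(U-1)/G}{UV},\qquad
\pi(\neg a,b\mid Z)=\frac{(V-1)/H}{UV}.
\end{equation}
So two loop programs have the same distribution if and only if they have the same \textbf{signature}
\[
\bigl(\,UV,\ (U-1)/G,\ (V-1)/H\,\bigr)
\]
in every context. Further, both $a$ and $b$ hold while $a$ fails under $\Do(\neg b)$ precisely when applicable clauses of the second and the fourth kind are selected, but none of the first. Therefore
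\begin{equation}\label{eq:query}
Q_{Z\cup\{a,b\}}=\frac{(V-1)-(V-1)/H}{UV-1-(U-1)/G-(V-1)/H}.
\end{equation}

\begin{example}
In the introduction, $W=\emptyset$. The values $(U,V,G,H)$ are $(2,2,2,1)$ for $\PP_1$ and $(3/2,8/3,1,5/3)$ for $\PP_2$. Both have the signature $(4,1/2,1)$.
\end{example}

Each context thus has four unknowns and three equations. We will store one real number in each of some chosen contexts and freeze all other contexts. The conditions $\widehat F\ge1$ then impose equations of the following kind on the stored numbers.

A \textbf{product system} $\Sigma$ has variables $x_1,\dots,x_N$, where $N\ge1$ and $x_i$ ranges over an interval $[l_i,r_i]$ with rational endpoints $0<l_i\le r_i$. Its equations have the form
\[
\prod_{i\in I}x_i=\gamma\qquad\text{or}\qquad\prod_{i\in I}(1+x_i)=\gamma,
\]
where $|I|\in\{2,3\}$ and $\gamma>0$ is rational. Distinct equations have distinct index sets $I$. We call $\prod_i[l_i,r_i]$ the \textbf{box} and write $\Sol(\Sigma)$ for the set of solutions in it.

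An \textbf{addressing} of $\Sigma$ in a finite set $A$ consists of non-empty sets $B_1,\dots,B_N\subseteq A$ of even size, the \textbf{addresses}, with two properties. First, $B_j\not\subseteq B_i$ for $j\neq i$. Second, for the index set $I$ of any equation, the union $Z_I:=\bigcup_{i\in I}B_i$ contains $B_j$ only if $j\in I$. For instance, $N$ disjoint pairs always form an addressing.

\begin{proposition}\label{prop:main}
Let $\Sigma$ be a product system with an addressing in $A$, and let $\rho>0$ be rational. There are a rational distribution $\pi$ with full support on $|A|+8$ propositions, a one-loop graph $\mathcal{G}$, necessity queries $Q_1,\dots,Q_N$ and a homeomorphism $x\mapsto\PP_x$ from $\Sol(\Sigma)$ onto $\Cl(\pi)$ with the following properties. Every $\PP_x$ has the graph $\mathcal{G}$, gives the clause $a\leftarrow b,B_i$ the probability $1-l_i/x_i$, and answers
\[
Q_i=\frac{x_i-l_i}{r_i-l_i+\rho r_i}.
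\]
The distribution, the graph, the queries and, for rational $x$, the program $\PP_x$ can be computed in time polynomial in $2^{|A|}$ and the length of the data.
\end{proposition}

\begin{proof}
\emph{Step 1: The contexts.}
Add a dummy variable with interval $[1,1]$ whose address consists of two new points, and keep the names $\Sigma$ and $A$. Let $W:=A\cup\{e,e',s,t\}$ with four further propositions. Every context is uniquely of the form $Z\cup T$, with a \textbf{plain} context $Z\subseteq A\cup\{e,e'\}$ and $T\subseteq\{s,t\}$.

A plain context is \textbf{idle} if it contains no address, and \textbf{locked} if it properly contains an address. Every plain context is either idle, or an address, or locked, and proper subsets of addresses are idle. Let $\lambda(Z):=2^j$, where $j$ is the number of locked subsets of $Z$. Then $\lambda(Z)>1$ if and only if $Z$ is locked.

The two \textbf{tests} of an equation with index set $I$ are the locked contexts $Z_I\cup\{e\}$ and $Z_I\cup\{e,e'\}$. Each contains exactly the addresses $B_i$ with $i\in I$, so different equations have different tests. The context $Z_I$ is locked, but it is not a test.

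\medskip\noindent
\emph{Step 2: The candidate programs.}
Put $\varepsilon:=\min\{\rho,l_1,\dots,l_N\}$ and $C_i:=(1+\rho)(1+r_i)$, and define the following functions of $x_i$:
\[
U_i:=\frac{C_i}{(1+\varepsilon)(1+x_i)},\qquad
V_i:=\frac{1+x_i}{1+\varepsilon},\qquad
G_i:=\frac1\rho\Bigl(\frac{C_i}{1+x_i}-1\Bigr),\qquad
H_i:=\frac{x_i}{l_i}.
\]
They are monotone and at least $1$ on $[l_i,r_i]$. After rescaling its constant, every equation of $\Sigma$ reads $\prod_{i\in I}F_i=\gamma_I$ with $F=H$ or $F=V$. We then call it an $F$-equation. Choose a rational $\Lambda$ larger than $\prod_I\max(\gamma_I,1/\gamma_I)$ and larger than the maximum of $\prod_{i=1}^NF_i$ on the box, for all four letters $F$. For plain $Z$ define
\[
\kappa_F(Z):=
\begin{cases}
1+\varepsilon & \text{if $Z=\emptyset$ and $F\in\{U,V\}$,}\\
\gamma_I^{-(-1)^{|Z|}} & \text{if $Z$ is a test of an $F$-equation with index set $I$,}\\
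\Lambda & \text{if $Z$ is any other locked context,}\\
1 & \text{otherwise.}
\end{cases}
\]
For $x$ in the box, set $F^x(B_i):=\kappa_F(\emptyset)F_i(x_i)$. For all other plain $Z$, set $F^x(Z):=\prod_{Y\subseteq Z}\kappa_F(Y)$, which does not depend on $x$. Finally, let $F^x(Z\cup T):=F^x(Z)$, except that $U^x$ is multiplied by $\lambda(Z)$ if $s\in T$, and $V^x$ is multiplied by $\lambda(Z)$ if $t\in T$.

On plain contexts, $F^x(Z)$ differs from $\prod_{Y\subseteq Z}\kappa_F(Y)$ only by the factor $F_i(x_i)$ at $Z=B_i$. Since addresses have even size, we get
\begin{equation}\label{eq:weights}
\widehat{F^x}(Z)=\kappa_F(Z)\Bigl(\prod_{i\,:\,B_i\subseteq Z}F_i(x_i)\Bigr)^{(-1)^{|Z|}}\qquad\text{for plain }Z.
\end{equation}
On the other contexts all weights are $1$, except that $\widehat{U^x}(Z\cup\{s\})=\widehat{V^x}(Z\cup\{t\})=2$ for locked $Z$.

The value \eqref{eq:weights} is at least $1$ at idle contexts and at addresses. By the choice of $\Lambda$, it exceeds $1$ at locked contexts other than tests of $F$-equations. At the two tests of an $F$-equation, it equals $\gamma_I^{-1}\prod_{i\in I}F_i(x_i)$ and the reciprocal of this number. Both are at least $1$ exactly if the equation holds. Hence the functions $F^x$ describe a loop program $\PP_x$ if and only if $x\in\Sol(\Sigma)$.

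\medskip\noindent
\emph{Step 3: The distribution.}
The signature of the functions $F^x$ does not depend on the point $x$ of the box. Indeed, it equals $(C_i,\rho,l_i)$ at $B_i\cup T$, and elsewhere the functions themselves do not depend on $x$. We define $\pi$ to be uniform on contexts and to satisfy \eqref{eq:table}, with the remaining conditional mass on $a\wedge b$. This definition does not require $\Sigma$ to have a solution.

For locked $Z$, the product $\prod_{Y\subseteq Z}\kappa_F(Y)$ contains a factor $\Lambda$. It occurs at $Y=Z$ if $Z$ is not a test, and at $Y=Z_I$ if $Z$ is a test with index set $I$. The tests of an $F$-equation together contribute $1$, $\gamma_I$ or $1/\gamma_I$. So the product exceeds $\kappa_F(\emptyset)$. Consequently, $U^x,V^x\ge1+\varepsilon$ and $G^x,H^x\ge1$ in all contexts, with strict inequalities if the plain part is locked and with equalities if it is idle. Now \eqref{eq:table} shows that, in any context, the conditional probabilities of $a$, of $b$ and of $a\wedge b$ are at least
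\[
1-1/U^x,\qquad 1-1/V^x\qquad\text{and}\qquad(1-1/U^x)(1-1/V^x),
\]
with equality if $G^x=H^x=1$. Hence, for $\emptyset\ne B\subseteq\{a,b\}$,
\begin{equation}\label{eq:increase}
\pi(\text{all of $B$ hold}\mid Z\cup T)\ \ge\ \Bigl(\frac{\varepsilon}{1+\varepsilon}\Bigr)^{|B|},
\end{equation}
with equality for idle $Z$ and strict inequality for locked $Z$. In particular, $\pi$ is a rational distribution with full support, and $\PP_x\in\Cl(\pi)$ for every $x\in\Sol(\Sigma)$.

\medskip\noindent
\emph{Step 4: Every $\PP\in\Cl(\pi)$ is a loop program.}
Call a clause \textbf{pivotal} for $z\in W$ if adding it to some selection changes the truth value of $z$. Suppose that a clause with probability $p$ is pivotal for two distinct $z,z'\in W$. Selecting it raises their probabilities by some $\delta,\delta'>0$. Conditioning on whether it is selected and applying (F1), we find that $z$ and $z'$ have covariance at least $p(1-p)\delta\delta'>0$. But they are independent under $\pi$. So every clause is pivotal for at most one member of $W$.

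Recall that $\PP$ contains all facts. The fact of $z$ is pivotal for $z$. If $\PP$ has a clause $z\leftarrow B$ and $y\in B$, the fact of $y$ is pivotal for $z$ too, as we see by adding it to the selection made of this clause and the facts of $B\setminus\{y\}$. Therefore no edge joins two members of $W$, and each of $a$ and $b$ has at most one child in $W$. The set $W_0$ of parentless members of $W$ thus omits at most two of them.

Suppose that $z\in W\setminus W_0$, and take a clause $z\leftarrow B$ with $\emptyset\neq B\subseteq\{a,b\}$. For a selection $\omega$ of clauses other than the facts of $W_0$, let $M_0(\omega)\subseteq M_1(\omega)$ be the least models with none and with all of these facts added. Their laws are $\pi$ conditioned on all of $W_0$ being false and being true, respectively. So $z$ has probability $1/2$ in both, and hence
\begin{equation}\label{eq:same}
z\in M_0(\omega)\iff z\in M_1(\omega)\qquad\text{for every }\omega.
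\end{equation}
Given $z\notin M_0$, the context of $M_0$ has at most one element, so its plain part is idle. Given $z\notin M_1$, the context of $M_1$ equals $W\setminus\{z\}$ with positive probability. The plain part of $W\setminus\{z\}$ is locked, because it contains $B_1$ or the dummy address, and it contains $e$ or $e'$. Thus \eqref{eq:increase} gives
\[
\Pr(B\subseteq M_1,\ z\notin M_1)>\Pr(B\subseteq M_0,\ z\notin M_0).
\]
So some $\omega$ satisfies $z\notin M_1(\omega)$, $B\subseteq M_1(\omega)$ and $B\not\subseteq M_0(\omega)$. Adding $z\leftarrow B$ to $\omega$ leaves $M_0$ unchanged and puts $z$ into $M_1$. This contradicts \eqref{eq:same}. Hence $W_0=W$, and the facts of $W$ have probability $1/2$.

\medskip\noindent
\emph{Step 5: Every $\PP\in\Cl(\pi)$ is some $\PP_x$.}
Let $U,V,G,H$ be the functions of $\PP$. They have the signature from Step~3. Put $x_i:=V(B_i)-1$. The signature $(C_i,\rho,l_i)$ and $G,H\ge1$ yield $x_i\ge l_i$ and $C_i/(1+x_i)=U(B_i)\ge1+\rho$. So $x$ lies in the box. We claim that $U=U^x$ and $V=V^x$ at every context $Z\cup T$.

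If $Z$ is idle, the signature is $((1+\varepsilon)^2,\varepsilon,\varepsilon)$. Its last two entries give $U,V\ge1+\varepsilon$, and its first entry then forces equality.

If $Z=B_i$, the claim holds for $T=\emptyset$ by the choice of $x_i$. Adding $T$ decreases neither $U$ nor $V$ and preserves their product, so it changes neither of them.

If $Z$ is locked, write $\lambda:=\lambda(Z)>1$, $u:=U(Z)$, $u':=U(Z\cup\{s\})$ and $u^*:=U^x(Z)$. Here $u,u^*>1$, because the second entry of the signature is positive. Adding $s$ multiplies $UV$ by $\lambda$ and does not decrease $V$, so $u'\le\lambda u$. It also multiplies $(U-1)/G$ by $(\lambda u^*-1)/(u^*-1)$ and does not decrease $G$. Therefore
\begin{equation}\label{eq:lock}
\frac{\lambda u-1}{u-1}\ \ge\ \frac{u'-1}{u-1}\ \ge\ \frac{\lambda u^*-1}{u^*-1}.
\end{equation}
The function $y\mapsto(\lambda y-1)/(y-1)$ is strictly decreasing for $y>1$, so $U(Z)\le U^x(Z)$. The same argument with $t$ and $H$ in place of $s$ and $G$ gives $V(Z)\le V^x(Z)$. Since $UV=U^xV^x$, both are equalities. Now \eqref{eq:lock} forces $u'=\lambda u^*$, and the product $UV$ determines $V(Z\cup\{s\})$. This proves the claim for $T=\{s\}$, and the case $T=\{t\}$ is symmetric. At $Z\cup\{s,t\}$, monotonicity gives $U\ge\lambda U^x(Z)$ and $V\ge\lambda V^x(Z)$, and the product again forces equality.

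The signature now yields $G=G^x$ and $H=H^x$. By Step~2, $x\in\Sol(\Sigma)$ and $\PP=\PP_x$.

\medskip\noindent
\emph{Step 6: The remaining claims.}
The map $x\mapsto\PP_x$ and its inverse $x_i=V(B_i)-1$ are continuous. For $Z=A\cup\{e,e'\}$, Step~2 shows that every $\PP_x$ contains the clauses
\[
a\leftarrow Z,\qquad b\leftarrow a,Z,\qquad a\leftarrow s,Z,\qquad b\leftarrow t,Z,\qquad a\leftarrow b,e',B_1.
\]
The only edges into $a$ or $b$ that these do not produce are $s\to b$ and $t\to a$, which never occur. So all $\PP_x$ have the same one-loop graph. By \eqref{eq:weights}, the clause $a\leftarrow b,B_i$ has weight $x_i/l_i$. For $Q_i:=Q_{B_i\cup\{a,b\}}$, Equation~\eqref{eq:query} gives $(x_i-l_i)/(C_i-1-\rho-l_i)$, which is the stated value. Finally, $\Lambda$ can be chosen with polynomial length, and each value $F^x(Z\cup T)$ is a product of $O(2^{|A|})$ numbers of polynomial length. This gives the time bound.
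\end{proof}

The propositions $s$ and $t$ play the role of instrumental variables, but they act only in locked contexts. No product equation mixes $x_i$ with $1+x_j$. Nevertheless, the two kinds of equations together simulate all of arithmetic.

\begin{lemma}\label{lem:arith}
Let $y_1,\dots,y_m$ range over compact intervals in $(0,\infty)$ with rational endpoints, and let $R$ be the subset of their box defined by finitely many rational polynomial conditions $f\ge0$ or $f=0$. There is a product system $\Sigma$ containing the $y_i$ with their intervals such that forgetting the other variables is a homeomorphism from $\Sol(\Sigma)$ onto $R$. On $\Sol(\Sigma)$, these other variables are rational functions of $y$ over $\mathbb{Q}$. The variables and equations added for a condition depend only on that condition and on the intervals of its variables.
\end{lemma}

\begin{proof}
We introduce new variables one at a time. Each is forced to equal a rational function of $y$ that is positive and continuous on the box, and it receives a rational interval in $(0,\infty)$ that contains all values of this function. Suppose that $x$ and $x'$ are available.
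\begin{itemize}
\item A positive rational constant is a variable whose interval is a single point.
\item The reciprocal $\bar x$ is given by $x\bar x=1$.
\item The product $z=xx'$ is given by $z\bar x\bar x'=1$, where $\bar x$ and $\bar x'$ are two new reciprocals.
\item For $z=1+x$, first form $w=x/2$ and choose a rational $\Gamma$ exceeding all values of $1+w$. Then introduce $w'$ and $z$ by $(1+w)(1+w')=\Gamma$ and $(1+z)(1+w')=2\Gamma$.
\item The sum is obtained as $x+x'=x\,(1+x'/x)$.
\end{itemize}
Every new equation contains a new variable, so the index sets are distinct. For a condition $f\ge0$, write $f=f^+-f^-$ with non-zero polynomials $f^{\pm}$ that have non-negative coefficients. Form the variable $f^+/f^-$ and replace its interval by $[1,r]$, where $r\ge1$ is a rational upper bound for its values. For a condition $f=0$, use $[1,1]$ instead.
\end{proof}

We can now say exactly what a distribution may leave open about necessity queries.

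\begin{theorem}\label{thm:universal}
For a non-empty set $K\subseteq\mathbb{R}^k$, the following are equivalent.
\begin{enumerate}
\item[(a)] $K$ is a compact subset of $[0,1)^k$ and semialgebraic over $\mathbb{Q}$.
\item[(b)] There are a rational distribution $\pi$ with full support and necessity queries $Q_1,\dots,Q_k$ such that $K$ is the image of $\Cl(\pi)$ under $(Q_1,\dots,Q_k)$.
\item[(c)] There are $\pi$ and $Q_1,\dots,Q_k$ as in (b) such that, in addition, $(Q_1,\dots,Q_k)\colon\Cl(\pi)\to K$ is a homeomorphism and all members of $\Cl(\pi)$ have the same one-loop graph.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (b). Assume (b). The probabilities of structures are integer polynomials in the clause probabilities. If the least model is $B$, no clause $p::h\leftarrow B$ is selected, so $p\le1-\pi(B)<1$. Hence $\Cl(\pi)$ is compact and semialgebraic over $\mathbb{Q}$. On this set, $Q_S$ is an integer polynomial divided by the rational constant $\pi(S)$. By the Tarski--Seidenberg theorem, $K$ is semialgebraic over $\mathbb{Q}$, and by continuity it is compact. The selection consisting of the facts of $S$ has least model $S$ and retains $a$ under $\Do(\neg b)$. So $Q_S<1$, and (a) follows.

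Assume (a). Choose a rational $\rho>0$ with $(1+2\rho)K\subseteq[0,1]^k$, and let $K'\subseteq[1,2]^k$ result from $K$ by applying $\xi\mapsto1+(1+2\rho)\xi$ to every coordinate. By (F2), $K'$ is defined by a condition $\max_i\min_jf_{ij}\ge0$, where the $f_{ij}$ have real algebraic coefficients.

Replace each coefficient by a new variable, constrained by its minimal polynomial and a closed rational interval isolating the right root. Further, introduce a variable for each binary maximum and minimum. Here $z=\max(f,g)$ is expressed by $z\ge f$, $z\ge g$ and $(z-f)(z-g)=0$, and minima are treated symmetrically. The new variables are uniquely determined continuous functions on $K'$. We obtain a compact set $R$, defined by rational polynomial conditions $f\ge0$ and $f=0$, that projects homeomorphically onto $K'$. After translating the new coordinates by rational constants, $R$ lies in a box as in Lemma~\ref{lem:arith} whose first $k$ intervals are $[1,2]$.

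Apply that lemma, address the resulting system by disjoint pairs, and apply Proposition~\ref{prop:main}. For $i\le k$ we get $Q_i=(x_i-1)/(1+2\rho)$, which maps $K'$ back to $K$. This proves (c).
\end{proof}

\begin{corollary}\label{cor:examples}
Each of the following occurs for a rational distribution $\pi$ with full support whose programs all share a one-loop graph.
\begin{enumerate}
\item[(i)] The class $\Cl(\pi)$ is homeomorphic to a prescribed non-empty finite simplicial complex. In particular, it can have any finite positive number of elements.
\item[(ii)] The class $\Cl(\pi)$ has a single element, whose answer to a necessity query is a prescribed real algebraic number in $[0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:universal} to a realisation of the complex with rational vertices in some $[0,1)^k$, and to a singleton.
\end{proof}

Answers are rational functions over $\mathbb{Q}$ of the clause probabilities. So by (ii), even a uniquely determined program cannot in general be expressed in terms of its distribution by arithmetic operations and radicals.

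We turn to the cost of reconstruction. Addressing by disjoint pairs yields an exponentially large probability table. To avoid this, we pack a product system into a set of almost minimal size. We route its variables through a Bene\v{s} network, an idea familiar from short probabilistically checkable proofs \cite{ps}, and separate them with a superimposed code \cite{ks}.

\begin{lemma}\label{lem:pack}
Let $d\ge2$, and let $\Sigma$ be a product system with at most $2^d$ variables and equations in total. In time polynomial in $2^d$ and the length of $\Sigma$, one can construct a product system $\Sigma'$ with an addressing in a set $A$, where $d\le|A|\le d+O(\log d)$. Every variable of $\Sigma$ has a copy in $\Sigma'$ with the same interval. Reading off these copies is a bijection from $\Sol(\Sigma')$ onto $\Sol(\Sigma)$, and in a solution every other variable equals $1$, one of these copies, or the reciprocal of one.
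\end{lemma}

\begin{proof}
Call the elements of $\{0,1\}^{d+2}$ \textbf{slots}. The \textbf{location} of a slot is the subset of $\{1,\dots,d\}$ given by its first $d$ coordinates. Assign a separate location to each variable and each equation of $\Sigma$. At the location of a variable, one slot carries that variable. At the location of an equation, two or three slots carry its variables. All remaining slots carry a dummy variable with interval $[1,1]$. Let $\tau$ be a permutation of the slots whose cycles are the sets of slots carrying the same variable. By (F6), write $\tau=\tau_q\circ\dots\circ\tau_1$ with $q=2d+3$.

For each slot $\sigma$ and $0\le j<q$, introduce a variable $y_{\sigma,j}$ at the location of $\sigma$, and let $y_{\sigma,q}$ denote $y_{\sigma,0}$. The variable $y_{\tau_j\cdots\tau_1(\sigma),j}$ receives the interval of the variable carried by $\sigma$. We require
\[
y_{\sigma,j-1}=y_{\tau_j(\sigma),j}\qquad(1\le j\le q).
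\]
Each such equality $y=y'$ is expressed as $y\bar y=1$ and $\bar yy'=1$, with a new variable $\bar y$ that has the reciprocal interval and the location of $y$. These equations say that $y_{\sigma,0}=y_{\tau(\sigma),0}$ for all $\sigma$, and they determine all other variables. We impose each equation of $\Sigma$ on the variables $y_{\sigma,0}$ of its own slots. This defines $\Sigma'$ and gives the bijection. Every location holds $8q$ variables. The variables of any equation lie at one location, or at two locations that differ in one element.

Give the $i$-th variable at location $X$ the \textbf{label} $(|X|,\sum_{j\in X}j,i)$. There are $O(d^4)$ labels. A word of length $\ell$ over $16$ letters agrees in at least $\ell/3$ positions with at most $2^\ell16^{2\ell/3}=16^\ell2^{-\ell/3}$ words. So greedy selection finds at least $2^{\ell/3}$ words that pairwise agree in fewer than $\ell/3$ positions. With $\ell=O(\log d)$, this provides a different word for each label. Regard a word as the set of its $\ell$ pairs of a position and a letter. Then none of the chosen words is covered by three others.

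Let $A$ be the disjoint union of $\{1,\dots,d\}$, the $16\ell$ pairs, and one extra point. The address of a variable consists of its location, the word of its label and, if this is needed to make the size even, the extra point.

Let $I$ be a single variable or the set of variables of an equation. Suppose that the address of a variable $v$ at location $Y$ is covered by the addresses of $I$. Then $v$ has the same label as some $v'\in I$, say at location $X$. The union of the locations of $I$ is $X$ or $X\cup\{j\}$ for some $j$, and it contains $Y$. Since $X$ and $Y$ have the same size and the same sum, they are equal. Hence $v=v'$. This verifies both properties of an addressing.
\end{proof}

In the following problems, the input contains the table of all $2^n$ probabilities of a rational distribution $\pi$ with full support. We write $L$ for the length of the input.
\begin{description}
\item[Existence.] Is $\Cl(\pi)$ non-empty?
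\item[Ambiguity.] Given also a program $\PP\in\Cl(\pi)$ with rational probabilities, does $\Cl(\pi)$ contain another program?
\item[Counterfactual gap.] Given such a program $\PP$ and a necessity query whose set of answers on $\Cl(\pi)$ is promised to be $\{0\}$ or $\{0,\,0.99\}$, does the second case hold?
\end{description}

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(i)] Existence and Ambiguity lie in $\ER$ and can be solved in time $2^{O(n^22^n)}L^{O(1)}$.
\item[(ii)] All three problems are $\ER$-hard.
\item[(iii)] There is a constant $c$ such that, under ETH, none of them can be solved in time $2^{2^n/n^c}L^{O(1)}$.
\end{enumerate}
Parts (ii) and (iii) remain true if the input includes a one-loop graph that is promised to be the graph of every member of $\Cl(\pi)$.
\end{theorem}

\begin{proof}
(i) Let $q_{h,B}\in(0,1]$ be the probability that $h\leftarrow B$ is not selected. Let $\varphi(S)$ be the probability that the selected clauses with effect and causes in $S$ derive all of $S$. The least model equals $S$ if and only if this happens and no clause with causes in $S$ and effect outside $S$ is selected. These two events are independent. Applying this to the program, and to its restriction to each $T\subseteq\mathfrak{P}$, gives
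\[
\pi(S)=\varphi(S)\prod_{h\notin S}\ \prod_{B\subseteq S}q_{h,B},
\qquad\qquad
\sum_{S\subseteq T}\varphi(S)\prod_{h\in T\setminus S}\ \prod_{B\subseteq S}q_{h,B}=1.
\]
The equations on the right determine $\varphi$ recursively from $q$. So, with $q$ and $\varphi$ as unknowns, the system describes $\Cl(\pi)$. It has $O(n2^n)$ variables and conditions, degree $O(n2^n)$, and length polynomial in $L\ge2^n$. For Ambiguity, we add the condition that some $q_{h,B}$ differs from its value in $\PP$. The time bound follows from (F4).

(ii) Start from an instance of (F3) with at most $m$ variables and equations, written as $f_j(y)=0$. Up to renaming variables, the $f_j$ come from a fixed finite list. So Lemma~\ref{lem:arith} gives a product system with $O(m)$ variables and equations whose constants have bounded length. Apply Lemma~\ref{lem:pack} with $2^d=\Theta(m)$, and then Proposition~\ref{prop:main} with $\rho=1/198$. For an absolute constant $c_0$, the resulting distribution $\pi$ has
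\begin{equation}\label{eq:size}
d\le n\le d+c_0\log_2d
\end{equation}
propositions. Its table and the graph $\mathcal{G}$ are computed in time polynomial in $m$. The class $\Cl(\pi)$ is non-empty if and only if the instance is solvable. This settles Existence.

For the other two problems, we first plant a solution, as D\"orfler et al.\ \cite{doerfler} do. Add a variable $y_0\in[1,2]$ and use the equations
\[
(y_0-1)(y_0-2)=0,\qquad(y_0-2)(y_i-1)=0\ \text{ for all }i\ge1,\qquad(y_0-1)f_j(y)=0\ \text{ for all }j.
\]
Their solutions are the point $(1,\dots,1)$ and the points $(2,y)$ for which $y$ solves the instance. These polynomials again come from a fixed finite list, so the same construction applies. The planted solution yields a rational program $\PP\in\Cl(\pi)$ in polynomial time, and there is another program if and only if the instance is solvable. The query belonging to $y_0$ has the answer $(y_0-1)/(1+2\rho)$. This is $0$ for $\PP$ and $0.99$ for every other member of $\Cl(\pi)$.

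(iii) Take a 3-CNF formula with at most $m$ variables and clauses. Represent its variables by $y_i\in[1,2]$ with $(y_i-1)(y_i-2)=0$, where $2$ means true. For each disjunction, set to zero the product of the factors $y_i-2$ for its positive literals and $y_i-1$ for its negative literals. These polynomials also come from a fixed finite list, so both reductions from (ii) apply and $L=m^{O(1)}$. For $c:=c_0+1$, Equation~\eqref{eq:size} gives $2^n/n^c\le2^d/d=o(m)$. An algorithm with the stated running time would therefore contradict (F5).
\end{proof}

Finally, consider the learning setting of \cite{rw}, in which a hidden program is known to exist and its graph is supplied as the language bias.

\begin{corollary}\label{cor:learn}
Assume ETH, and let $c$ be the constant from the proof of Theorem~\ref{thm:hard}. No algorithm solves the following task in time $2^{2^n/n^c}L^{O(1)}$. It is given the one-loop graph and the exact distribution $\pi$ of a hidden program, where $\pi$ is rational and has full support. It must output the clause probabilities of some member of $\Cl(\pi)$, each up to an additive error of $1/5$.
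\end{corollary}

\begin{proof}
Run the algorithm, stopping it at its time bound, on the instance of Existence built from a 3-CNF formula. If the formula is satisfiable, a hidden program exists. By Proposition~\ref{prop:main}, in each member of $\Cl(\pi)$ the clause $a\leftarrow b,B$ at the address $B$ of $y_i$ has probability $0$ if $y_i=1$ and probability $1/2$ if $y_i=2$. So rounding the output yields a satisfying assignment. Checking the rounded output thus decides satisfiability in time $2^{o(m)}$.
\end{proof}

\begin{remark}
In our instances, $a$ and $b$ each have $n-2$ parents. Hence the lower bound is doubly exponential in the maximal number of parents, the parameter in which the procedure of \cite[Remark 1]{rw} is singly exponential.
\end{remark}

\section{Conclusion}

Over a known acyclic graph, a distribution with full support admits at most one positive program, and rational arithmetic finds it. One cycle of length two is enough for the class of a distribution to be an arbitrary compact semialgebraic set over $\mathbb{Q}$, up to homeomorphism, with counterfactual queries telling all of its points apart. So any description of these classes for a fragment that includes positive recursion has to accommodate all such sets. Moreover, under ETH, general decision procedures for real arithmetic are optimal for existence and ambiguity up to a factor polynomial in $n$ in the exponent.

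Our results are worst-case statements. They concern exact equality of distributions, as the assumption of perfect learning in \cite{rw} does, and they use clauses with many causes. We have not addressed learners that only approximate the distribution, programs with a bounded number of parents, or graphs in which every cycle has length at least three.

\end{document}
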